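# Nearly Silent and Partly Hostile Teachers: Learning Monotone DNF with Fewer Queries and Against an Off-Line Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incomplete membership oracle answers on a random $\epsilon$ fraction of the sample space and is permanently silent elsewhere. Angluin and Slonim showed that, for fixed $\epsilon$, such an oracle and an equivalence oracle suffice to learn $m$-term, $n$-variable monotone DNF formulas in polynomial time. Bshouty and Eiron later achieved $O((mn/\epsilon)^2)$ expected queries for every $\epsilon$. We improve on these results in two ways. First, we reduce the expected number of queries to $\tilde O(m(m+n)/\epsilon)$, and to $O(mn)$ for every fixed $\epsilon$. Second, we remove the assumption that counterexamples are chosen without knowledge of the oracle's faults. We give a deterministic polynomial time algorithm that, with high probability, learns every target against an adversary who sees all the faults in advance. This adversary may also dictate the answers on a random $\eta$ fraction of the vectors, in addition to withholding them on a random $p$ fraction, provided that $1-p-2\eta$ is at least inverse polynomial.

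**Keywords:** exact learning, monotone DNF formulas, incomplete membership queries, query complexity, off-line adversaries, semi-random errors

## 1. Introduction

Imagine a program that must learn which combinations of drugs are unsafe, where adding a drug never makes an unsafe combination safe. The program is told when one of its predictions turns out wrong, and it may consult a pharmacist. The pharmacist knows about only one combination in a thousand, and asking again does not help. One might hope that this makes learning only about a thousand times more expensive. One might also hope that the program would still succeed if its cases were selected by someone who knew exactly what the pharmacist does not know.

This paper supports both hopes for monotone DNF formulas with $m$ terms over $n$ variables. If a random $\epsilon$ fraction of the membership queries are answered, then

$$O\!\left(\frac{m\log(2m)}{\epsilon}\Bigl(n+m\log\frac{2n}{\epsilon}\Bigr)\right) \tag{1}$$

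expected queries suffice (Theorem 5). For fixed $\epsilon$, $O(mn)$ suffice (Proposition 6). A different algorithm runs in polynomial time even if the target, the counterexamples and the faulty answers are all chosen with full knowledge of where the faults lie (Theorem 9 and Corollary 10). All our hypotheses are monotone DNF formulas.

### 1.1. Related Work

With a perfect teacher, monotone DNF can be learned with $O(mn)$ queries (Angluin, 1988). Angluin and Slonim (1994) introduced the incomplete oracle, which fails on each vector with probability $p=1-\epsilon$. Their main theorem gives, for fixed $p<1$ and an on-line adversary, exact identification in time polynomial in $n$, $m$ and $s$ with probability at least $1-e^{-s}$. Their expected query bound is $O(mn^2)$ for $p\le 1/2$ and $mn^{O(\log(1/\epsilon))}$ for small $\epsilon$.

Two later results are closest to ours. Bshouty and Eiron (2002) obtained $O((mn/\epsilon)^2)$ expected queries, the best bound we know for general $\epsilon$. Since $m\le2^n$, bound (1) is smaller by a factor $\Omega\bigl((n/\epsilon)/\log(2n/\epsilon)\bigr)$ for all values of the parameters. For $m\le n$ it is, up to logarithmic factors, the square root of theirs. Simon (2004) matched the efficiency of the fault-free algorithm for failure rates up to somewhat more than 60 percent. Proposition 6 gives $O(mn)$ queries at every constant rate.

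Goldman, Kearns, and Schapire (1990) studied persistent random errors in membership queries. Feldman, Shah, and Wadhwa (2007) showed, under a hardness assumption, that such errors can be harder to overcome than omissions. Angluin, Kriķis, Sloan, and Turán (1997) allowed adversarially placed faults, with running time polynomial in their number. Our second model admits faults of that kind on top of exponentially many randomly placed ones.

### 1.2. Overview of the Models

A membership query asks for the value of the target $h_*$ on one vector. An equivalence query proposes a hypothesis and receives either a confirmation or a vector on which the hypothesis is wrong. Equivalence queries are always answered correctly.

The *on-line model* is that of Angluin and Slonim. The target is fixed first. Each vector is then, independently with probability $p$, assigned the permanent answer "I don't know". Other membership queries are answered correctly. A counterexample may depend on the target and on the whole history, including the learner's past coin flips, but not on the status of vectors that have not been queried. Thus a new membership query is answered with probability $1-p$, whatever the history.

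In the *off-line model*, each vector is independently *blind* with probability $p$, *corrupt* with probability $\eta$, and *sound* otherwise. An adversary sees all these outcomes, chooses the target, and makes up to $\ell$ further vectors corrupt. It must answer correctly on sound vectors. On blind vectors it may answer correctly or say "I don't know", and on corrupt vectors it may say anything. It may return any valid counterexample.

### 1.3. Discussion of the Models

The two models differ even when $\eta=\ell=0$. The analysis of Angluin and Slonim depends on the positive vectors below a new counterexample having fresh, independent chances of being answered. An off-line adversary can deliberately choose counterexamples for which the queries that the learner is about to make will fail.

The off-line adversary need not use every fault available to it. The model therefore includes teachers whose error rate varies from vector to vector, subject to the upper bound $\eta$. It also includes teachers who coordinate their errors so as to mislead.

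The condition $p+2\eta<1$ is needed for membership queries to be of any use. Suppose $p+2\eta\ge1$. Let the teacher lie on each corrupt vector with probability $(1-p-\eta)/\eta$ and say "I don't know" on all other vectors that are not sound. Then "yes" and "no" each have probability $1-p-\eta$, regardless of the target.

### 1.4. The Value of an Answered Query

Bshouty and Eiron observed that a learner tolerating too small an $\epsilon$ could dispense with membership queries. The same reasoning applies to the exponent of $1/\epsilon$ in (1). Suppose a learner ran in expected time polynomial in $n$, $m$ and $1/\epsilon$, and made $q(n,m)\epsilon^{-c}$ expected membership queries, for a polynomial $q$ and a constant $c<1$. At $\epsilon=(4q)^{-1/(1-c)}$, it would receive no answer at all with probability at least $3/4$. This would give a randomized polynomial time learner using only equivalence queries. For DNF hypotheses, that is excluded by the approximate fingerprint argument of Angluin (1990), applied to a random target from her hard class.

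## 2. Preliminaries

Vectors in $\{0,1\}^n$ are ordered componentwise, and "below" and "above" allow equality. The operations $\wedge$, $\vee$ and $\oplus$ are also componentwise. We write $|v|$ for the number of 1's in $v$. If $v[i]=1$, then $v-i$ is the *child* of $v$ obtained by clearing bit $i$. For $x\le v$, the set $[x,v]=\{w:x\le w\le v\}$ is a *subcube* of dimension $|v|-|x|$. The symbol $\log$ denotes the logarithm to base 2.

We identify a term with the least vector satisfying it, so that a formula is a set of vectors. A vector is *positive* if it satisfies $h_*$, and *negative* otherwise. The minimal positive vectors are the *minterms*, and $m$ is their number. We assume $m\ge1$, since all our algorithms begin by proposing the empty formula. Let $\nu(v)$ be the number of minterms below $v$. Note that $x\wedge u$ is positive exactly when some minterm lies below both $x$ and $u$.

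## 3. Using Incomplete Membership Queries on Subcubes

This section and the next concern the on-line model. The learner is given a positive $\epsilon\le1-p$. At the cost of a factor of two, we take $1/\epsilon$ to be an integer. Set

$$K=\lceil\log(3n/\epsilon)\rceil .$$

The learner keeps a hypothesis $h$, initially empty, and uses the oracles only through the following procedures.

```
Ask(w):
    If w has not been queried before then
        Make a membership query on w and store the answer
        If the answer is not "no" then add w to h
    Return the stored answer for w

Next():
    Repeat
        Make an equivalence query with h
        If h is correct then output h and halt the learner
        Let y be the counterexample
        If h(y) = 1 then delete from h all terms below y
        Else add y to h and return y
```

Placing unanswered vectors in the hypothesis is an idea of Angluin and Slonim, as is the next lemma.

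**Lemma 1** *A positive term is never deleted from $h$. If **Next** returns $y$, then no positive vector below $y$ was a term of $h$ before the call, and none has been the subject of a membership query. The number of negative counterexamples is at most the number of additions to $h$.*

**Proof:** Deleted terms lie below a negative vector, so they are negative. Every positive vector that has been queried was added to $h$ and is still there. A term below $y$ would have prevented $y$ from being a positive counterexample. Finally, each negative counterexample deletes at least one term. ∎

Suppose we know a positive vector $x$ and a vector $v\ge x$ with $|v|-|x|\ge K$. We can then imitate the usual reduction of $x$ to a minterm, using $K$ of the positions where $v$ and $x$ differ to rephrase each question until it is answered.

```
Sweep(v, x):
    Let b have exactly K ones, all where v has 1 and x has 0
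    z = x;  u = x
    For each position i with x[i] = 1
        Ask about the vectors w in [z-i, (z-i) ∨ b], in a fixed order,
            until one has the answer "yes" or "no"
        If none does then abort
        If that answer is "yes" then set z = z-i and u = w
    Add z to h and return u
```

A "yes" may mislead us, since the rephrased vector can satisfy a term that $z-i$ does not. Our main observation is that a sweep that has been misled is still useful: it yields two positive vectors with no minterm below both.

**Lemma 2** *If **Sweep** does not abort, then $u$ is positive, $u\le v$, and $x\wedge u=z$. Moreover, $z$ is either negative or a minterm. Given any history, a call makes at most $n/\epsilon$ membership queries in expectation. The probability that any call in the entire run aborts is at most $(3/20)^n$.*

**Proof:** The three relations hold initially. Each update preserves them, because $w$ was answered "yes" and differs from $z-i$ only in positions of $b$.

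If the final $z$ has $z[i]=1$, then step $i$ found a negative vector above $z'-i$, where $z'\ge z$ was the value at that time. Hence $z-i$ is negative. So all children of $z$ are negative, and $z$ is a minterm if it is positive.

A call receives at most $n$ definite answers. Each membership query actually made is new, and so is answered with conditional probability at least $\epsilon$. Thus $\epsilon$ times the expected number of queries is at most $n$.

An abort requires a subcube of dimension $K$ on which the oracle is entirely silent. There are $3^n$ subcubes in all, so this has probability at most $3^ne^{-\epsilon2^K}\le(3/e^3)^n\le(3/20)^n$. ∎

Let **Restart**$(x,u)$ choose $w$ to be $x$ or $u$ by a fair coin flip and return the pair $(w,w)$.

**Lemma 3** *Let $x,u\le v$ be positive, and let $w$ be chosen by **Restart**$(x,u)$. Then $1\le\nu(w)\le\nu(v)$. If $x\wedge u$ is negative, then $\mathbf E[\log\nu(w)]\le\log\nu(v)-1$.*

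**Proof:** The first claim is immediate. If $x\wedge u$ is negative, then $\nu(x)+\nu(u)\le\nu(v)$, so $\sqrt{\nu(x)\nu(u)}\le\nu(v)/2$. ∎

We use counterexamples to open the gap of $K$ positions that a sweep needs. A *bracket* is a pair $(v,x)$ of positive terms of $h$ with $x\le v$ and $|v|-|x|<K$. We call $v$ its *top*. Brackets are refined by taking meets with counterexamples, a standard device that appears, for example, in the Horn learner of Angluin, Frazier, and Pitt (1992).

```
Advance(v, x, y):
    With probability 1/(2K) do                        (upper test)
        If Ask(v ∧ y) = "yes" then return Restart(x, v ∧ y)
    Otherwise do                                      (lower test)
        If Ask(x ∧ y) = "yes" then
            x = x ∧ y
            If |v| - |x| ≥ K then return Restart(x, Sweep(v, x))
    Return (v, x)
```

Let $U$ be the number of minterms not yet in $h$. It never increases. Define the potential of a bracket by

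$$\phi(v,x)=2K\log\nu(v)+\bigl(K-(|v|-|x|)\bigr),$$

so that $1\le\phi\le2K\log m+K$.

**Lemma 4** *Let $(v,x)$ be a bracket, let **Next** then return $y$, and let **Advance**$(v,x,y)$ be called. Unless it aborts, it returns a bracket whose top is below $v$. Let $\Delta$ be the change in $\phi+2KU$ from just before the call of **Next** until **Advance** returns, with $\Delta=-1$ by convention if it aborts. Given the history through the receipt of $y$, we have $\mathbf E[\Delta]\le0$. If $v\wedge y$ is positive, then $\mathbf E[\Delta]\le-\epsilon/2$.*

**Proof:** Every new component of the pair is below $v$ and either is the old $x$ or has been answered "yes". It is therefore a positive term of $h$. A gap of $K$ or more is always reset to zero. This proves the first claim.

If the test is not answered "yes", then $\Delta\le0$. A call that ends in **Restart** does not increase the first summand of $\phi$, and increases the second by at most $K-1$.

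We claim that $\mathbf E[\Delta]\le-1$ given that a lower test is answered "yes". By Lemma 1, $x\not\le y$, so the gap $|v|-|x|$ grows. If there is no sweep, this gives $\Delta\le-1$. An abort gives $\Delta=-1$. Otherwise, condition on the result $z$ of the sweep and apply Lemma 2. If $z$ is a minterm, it is a new one by Lemma 1, since $z\le y$. Then $2KU$ falls by at least $2K$. If $z$ is negative, the first summand of $\phi$ falls by at least $2K$ in expectation, by Lemma 3. In both cases $\mathbf E[\Delta]\le-2K+(K-1)\le-1$.

By Lemma 1, a test on a positive vector is a new query, so it is answered "yes" with probability $1-p\ge\epsilon$. There are three cases.

If $x\wedge y$ is positive, then so is $v\wedge y$, and

$$\mathbf E[\Delta]\le(1-p)\left(-\Bigl(1-\frac1{2K}\Bigr)+\frac{K-1}{2K}\right)=-\frac{1-p}{2}.$$

If $x\wedge y$ is negative and $v\wedge y$ is positive, only the upper test can succeed. Since $x\wedge(v\wedge y)=x\wedge y$ is negative, Lemma 3 gives

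$$\mathbf E[\Delta]\le\frac{1-p}{2K}\bigl(-2K+(K-1)\bigr)\le-\frac{1-p}{2}.$$

If $v\wedge y$ is negative, neither test can succeed, and $\Delta\le0$. ∎

## 4. The Monotone DNF Learning Algorithm

By Lemma 4, a counterexample that shares a minterm with the top of some bracket brings progress. A counterexample that does not should start a new bracket. The learner cannot tell these cases apart, so it starts brackets at random, slowly enough that the progress in the first case pays for the unnecessary ones.

```
Learn-with-Brackets:
    For N = 2, 4, 8, ...
        a = 0
        While a < N
            y = Next()
            Choose i uniformly from {1, ..., N}
            If i ≤ a then (v_i, x_i) = Advance(v_i, x_i, y)
            Else if i = a+1 then, with probability ε/(12 K log N),
                set (v_i, x_i) = (y, y) and a = a+1
```

An iteration of the outer loop is a *stage*, and the processing of one $y$ is a *round*. The hypothesis and the stored answers are kept from stage to stage. If a sweep aborts, the learner abandons the loops and calls **Next** repeatedly until it halts.

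**Theorem 5** *In the on-line model with $0<\epsilon\le1-p$, **Learn-with-Brackets** always halts with a formula equivalent to $h_*$. The expected total number of membership and equivalence queries is*

$$O\!\left(\frac{m\log(2m)}{\epsilon}\Bigl(n+m\log\frac{2n}{\epsilon}\Bigr)\right),$$

*and the expected running time is polynomial in $n$, $m$ and $1/\epsilon$.*

**Proof:** By Lemma 1, **Next** never returns the same vector twice. So there are at most $2^n$ rounds and the learner halts. It halts only with a correct hypothesis.

*The probability of completing a stage.* Fix a stage with $N\ge m$ and any history before it. Put $H=3K\log N$, so that every bracket has $\phi\le H$. In each round a new bracket is started with probability exactly $\epsilon/(4HN)$.

Call a round *familiar* if $v_i\wedge y$ is positive for some $i\le a$. Let $G$ count the brackets of this stage that were started in unfamiliar rounds. Tops only move down, so any two of these $G$ brackets have tops whose meet is negative. Each top is positive, and hence $G\le m$. Define

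$$\Phi=\sum_{i\le a}\phi(v_i,x_i)+2KU+2H(m-G)+Ha .$$

We use the convention of Lemma 4 for an abort, and freeze $\Phi$ when the stage ends for any reason. Then $\Phi\ge Ha$ always, and initially $\Phi\le2Km+2Hm\le3Hm$.

Condition on the history through the receipt of $y$. In a familiar round, Lemma 4 shows that calls of **Advance** contribute at most $-\epsilon/(2N)$ to the expected change of $\Phi$. Starting a bracket adds at most $2H$, and so contributes at most $2H\cdot\epsilon/(4HN)=\epsilon/(2N)$. In an unfamiliar round, calls of **Advance** contribute at most 0, and starting a bracket changes $\Phi$ by at most $H-2H+H=0$.

Thus $\Phi$ is a nonnegative supermartingale over a bounded number of rounds. By Markov's inequality, the stage reaches $a=N$ with probability at most $3m/N$.

Let $N_0$ be the least power of two that is at least $6m$. It follows that, for $j\ge0$,

$$\Pr[\text{stage }2^jN_0\text{ is entered}]\le2^{-j(j+1)/2}. \tag{2}$$

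*The cost of a stage.* Now let $N$ be arbitrary, and condition on any history that enters stage $N$. The number of rounds is stochastically dominated by a sum of $N$ independent geometric variables, each of mean $12KN(\log N)/\epsilon$. Its mean is therefore at most

$$r_N=12KN^2(\log N)/\epsilon,$$

and its second moment is at most $2r_N^2$.

To count sweeps, consider

$$\Psi=\sum_{i\le a}\log\nu(v_i)+(N-a)\log m .$$

This quantity starts at $N\log m$, never increases, and stays nonnegative. As in the proof of Lemma 4, a completed sweep either occurs in a round that adds a new minterm to $h$, or is followed by a coin flip that lowers $\Psi$ by at least 1 in expectation. At most one sweep aborts. So the expected number of sweeps is at most $m+N\log m+1$. By Lemma 2, the expected number of membership queries in the stage is at most

$$r_N+(m+N\log m+1)\,n/\epsilon. \tag{3}$$

*The total.* Sum (3) over the stages $N\le N_0$, and over the later stages with the weights (2). Since $N_0<12m$, the result is $O(m\log(2m)(n+mK)/\epsilon)$. This also bounds the expected number of rounds. The calls of **Next** after an abort add at most $2^n(3/20)^n<1$ positive counterexamples in expectation. Every addition to $h$ comes from a membership query, a positive counterexample or a sweep. Lemma 1 therefore gives the same bound for negative counterexamples, which proves the bound on queries.

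Finally, let $R$ be the total number of rounds. Each makes at most $1+n2^K\le1+6n^2/\epsilon$ calls of **Ask**, so the time up to halting or an abort is $(R+1)^2\operatorname{poly}(n,1/\epsilon)$. By Minkowski's inequality,

$$\mathbf E[R^2]^{1/2}\le\sum_N\sqrt2\,r_N\Pr[\text{stage }N\text{ is entered}]^{1/2},$$

which is $O(r_{N_0})$ by (2). The time after an abort is at most $4^n\operatorname{poly}(n)$, and it is incurred with probability at most $(3/20)^n$. ∎

When $p$ is fixed, a simpler method avoids both the logarithms and the term in $m^2$. It refines the depth-one reduction of Angluin and Slonim, replacing their sum of failure probabilities by a product of success probabilities.

**Proposition 6** *In the on-line model, monotone DNF can be learned with $O(e^{2/\epsilon}mn/\epsilon)$ expected queries. For every fixed $p<1$ this is $O(mn)$.*

**Proof:** In each round, set $x$ to the value of **Next**, with all positions unmarked. Ask in turn about the children $x-i$ at unmarked positions. On "no", mark $i$. On "yes", replace $x$ by $x-i$ and begin on its children, keeping the marks. End the round when the current $x$ has no untried child at an unmarked position. Each definite answer disposes of a position, so a round makes at most $n/\epsilon$ membership queries in expectation.

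Let $d(x)$ be the number of positive children of $x$. It is zero exactly when $x$ is a minterm. It decreases at every move, because $x-j$ is positive whenever $(x-i)-j$ is, and position $i$ is lost.

When the round reaches $x$, the positive children of $x$ are all at unmarked positions, by monotonicity. None was queried in an earlier round, by Lemma 1. None was queried in this round, since all vectors asked about so far have at least $|x|$ ones. So the round moves on from $x$ with probability $1-p^{d(x)}$. By induction on $d(x)$, it ends at a minterm with probability at least $\prod_{j\ge1}(1-p^j)$. Since $1-p^k\ge\epsilon kp^k$,

$$-\ln\prod_{j\ge1}(1-p^j)=\sum_{k\ge1}\frac{p^k}{k(1-p^k)}\le\sum_{k\ge1}\frac1{\epsilon k^2}<\frac2\epsilon .$$

A minterm reached in this way is new and is added to $h$. The expected number of rounds is thus at most $me^{2/\epsilon}$, and Lemma 1 bounds the negative counterexamples. ∎

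## 5. Handling Errors and an Off-Line Adversary

In the off-line model, no query can be treated as a fresh coin flip and no single "yes" can be trusted. We rely instead on a property of the fault pattern as a whole.

Call $F\subseteq\{0,1\}^n$ *$(\mu,\Lambda)$-balanced*, where $0\le\mu\le1$ and $\Lambda\ge1$, if

$$\Bigl|\sum_{a\in A}\sum_{b\in B}\sigma(a)\tau(b)\bigl(1_F(a\oplus b)-\mu\bigr)\Bigr|\le\Lambda T^{9/5} \tag{4}$$

for every integer $T\ge1$, all sets $A,B$ of at most $T$ vectors, and all weights $\sigma,\tau$ with values in $[-1,1]$. By translating $A$, the same bound then holds with $c\oplus a\oplus b$ in place of $a\oplus b$, for any $c$.

Mrazović (2016) showed that a random set is evenly distributed on all sumsets of moderate size; see also Konyagin and Shkredov (2017). The next lemma is a weighted form of that fact, which we prove for completeness.

**Lemma 7** *Let $F$ contain each vector independently with probability $\mu$, and let $s\ge1$. With probability at least $1-e^{-s}/2$, every set that differs from $F$ in at most $\ell$ vectors is $(\mu,\sqrt{n+s+1}+4+\ell)$-balanced.*

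**Proof:** Write $\psi=1_F-\mu$ and $\delta_r=\sqrt{(n+s+1)/r}$. Fix sequences of vectors $a_1,\dots,a_r$ and $b_1,\dots,b_r$, and signs $\sigma_i,\tau_j\in\{-1,1\}$. Call $(i,j)$ *unique* if no other index pair gives the same vector $a_i\oplus b_j$. Consider the inequality

$$\sum_{(i,j)\text{ unique}}\sigma_i\tau_j\psi(a_i\oplus b_j)\le\delta_rr^2. \tag{5}$$

The left side is a sum of at most $r^2$ independent variables of mean zero, each confined to an interval of length 1. By Hoeffding's (1963) inequality, (5) fails with probability at most $e^{-2\delta_r^2r^2}=e^{-2r(n+s+1)}$. There are $2^{2r(n+1)}$ choices of vectors and signs. So (5) holds for all $r$ and all choices, except with probability at most $\sum_{r\ge1}e^{-2rs}\le e^{-s}/2$.

Assume that it does. Let $S$ be the sum in (4), with $A$ and $B$ nonempty. By bilinearity and symmetry, it is enough to bound $S$ from above when the weights are $\pm1$. Draw the $a_i$ from $A$ and the $b_j$ from $B$ uniformly and independently, and take $\sigma_i=\sigma(a_i)$ and $\tau_j=\tau(b_j)$. The sum over all $r^2$ index pairs has expectation $r^2S/(|A||B|)$. A given pair fails to be unique with probability at most $r^2/\min(|A|,|B|)$. Since $|\psi|\le1$, (5) gives

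$$S\le\delta_r|A||B|+r^2\max(|A|,|B|)\le\delta_rT^2+r^2T .$$

Taking $r=\lceil T^{2/5}\rceil$ yields $S\le(\sqrt{n+s+1}+4)T^{9/5}$. Changing the membership of one vector in $F$ changes at most $T$ summands, each by at most 1. ∎

For the rest of this section, assume that there are an $(\alpha,\Lambda)$-balanced set $P$ and a $(\beta,\Lambda)$-balanced set $Q$, with $\gamma=\alpha-\beta>0$, such that:

> $(*)$ Positive vectors in $P$ are always answered "yes", and negative vectors outside $Q$ are never answered "yes".

The learner will try pairs $(D,\theta)$, where $D$ is a power of two and $\theta\in\{0,1/D,\dots,1\}$ is a guess at $\beta$. Put $T=D^6$. Call the pair *adequate* if

$$D\ge\Lambda^5,\qquad D\ge(32mn/\gamma)^4,\qquad|\theta-\beta|\le1/D .$$

For an adequate pair, the right side of (4) is at most $T^2/D$.

To certify that a vector $c$ is positive, we take a set $Z$ of vectors below $c$ and query $c\oplus a\oplus b$ for all $a,b\in Z$. If $c$ is negative, the "yes" answers form part of a pattern that is evenly spread with density about $\theta$. If many members of $Z$ lie above one minterm, the "yes" answers contain a block too dense to be part of any such pattern. The procedure below searches for an evenly spread pattern and accepts $c$ if the search fails.

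Using a convex relaxation to withstand a semi-random adversary follows Feige and Krauthgamer (2000). The four-cycle test for unevenness follows Alon, Duke, Lefmann, Rödl, and Yuster (1994), and the iteration is of the kind used by Frieze and Kannan (1999). We write $\langle W,X\rangle=\sum_{a,b}W_{ab}X_{ab}$ and $\|W\|^2=\langle W,W\rangle$.

```
Certify(c, Z):
    For all a, b in Z
        g[a,b] = 1 if a membership query on c ⊕ a ⊕ b gives "yes", else 0
        W[a,b] = g[a,b] - θ
    Repeat D^2 times
        Search for a', b' in Z such that the matrix
            X[a,b] = W[a,b'] W[a',b'] W[a',b]  has  <W,X> > 4T^2/D
        If there is no such pair then return false
        W = W - X/D
        Move each W[a,b] to the nearest point of [g[a,b] - θ, 1 - θ]
        Round each W[a,b] to the nearest multiple of 1/D^2
    Return true
```

**Lemma 8** *Let $(D,\theta)$ be adequate, and let $Z$ be a set of at most $T$ vectors below $c$.*

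*(a) If $c$ is negative, then **Certify** returns false.*

*(b) If at least $T/(8mn)$ members of $Z$ lie above a single minterm, then **Certify** returns true.*

**Proof:** The interval $I_{ab}=[g_{ab}-\theta,1-\theta]$ is contained in $[-1,1]$ and has length at most 1. Its endpoints are multiples of $1/D^2$. Hence $W_{ab}\in I_{ab}$ at the start of every iteration.

(a) Every queried vector is below $c$ and so is negative. By $(*)$, the matrix

$$W^*_{ab}=1_Q(c\oplus a\oplus b)-\theta$$

also has $W^*_{ab}\in I_{ab}$. Each matrix $X$ has the form $\sigma(a)\tau(b)$ with weights in $[-1,1]$. The balance of $Q$ and the bound on $|\theta-\beta|$ give $\langle W^*,X\rangle\le2T^2/D$. Thus, in an iteration that finds a pair,

$$\|W-X/D-W^*\|^2=\|W-W^*\|^2-\frac2D\langle W-W^*,X\rangle+\frac{\|X\|^2}{D^2}\le\|W-W^*\|^2-\frac{3T^2}{D^2}.$$

Moving an entry into $I_{ab}$ takes it no farther from $W^*_{ab}$. Rounding moves it by at most $1/(2D^2)$ within $I_{ab}$, which adds at most $1/D^2$ to its squared distance from $W^*_{ab}$. So each such iteration lowers $\|W-W^*\|^2$ by at least $2T^2/D^2$. The initial value is at most $T^2$, so there cannot be $D^2$ such iterations.

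(b) Let $t$ be the minterm, and let $A$ be the set of members of $Z$ above it. For $a,b\in A$, all three of $a,b,c$ are above $t$, and hence so is $c\oplus a\oplus b$. By $(*)$, we have $W_{ab}\ge1_P(c\oplus a\oplus b)-\theta$ at the start of every iteration. The balance of $P$ gives

$$\sum_{a,b\in A}W_{ab}\ge\gamma|A|^2-\frac{2T^2}{D}\ge\frac\gamma2|A|^2,$$

where the last step uses $D\ge256m^2n^2/\gamma$. The largest singular value of $W$ is therefore at least $\gamma|A|/2\ge\gamma T/(16mn)$. The sum of $\langle W,X\rangle$ over all pairs $(a',b')$ is

$$\sum_{a,b,a',b'}W_{ab}W_{ab'}W_{a'b'}W_{a'b}=\operatorname{tr}\bigl((WW^{\mathsf T})^2\bigr)\ge\Bigl(\frac{\gamma T}{16mn}\Bigr)^4\ge\frac{16T^4}{D}.$$

There are at most $T^2$ pairs, so one of them has $\langle W,X\rangle>4T^2/D$. Every iteration thus finds a pair. ∎

The learner keeps each positive counterexample $y_i$ together with a copy $x_i$, which it lowers whenever a child can be certified. Its hypothesis is designed to force the adversary to supply the distinct vectors that Lemma 8(b) requires.

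```
Learn-Off-Line:
    For D = 2, 4, 8, ... and, for each D, for θ = 0, 1/D, ..., 1
        T = D^6;  j = 0;  E = ∅
        While j < T
            Let h consist of the vectors x_i ∧ y_k  (1 ≤ i, k ≤ j)
                that are not below any member of E
            Make an equivalence query with h
            If h is correct then output h and halt
            Let y be the counterexample
            If h(y) = 1 then add y to E
            Else
                j = j+1;  x_j = y;  y_j = y
                While some x_i has a child c for which
                        Certify(c, {c ∧ y_k : k ≤ j}) returns true
                    x_i = c
```

**Theorem 9** *Suppose the membership answers satisfy $(*)$ for an $(\alpha,\Lambda)$-balanced set $P$ and a $(\beta,\Lambda)$-balanced set $Q$, with $\gamma=\alpha-\beta>0$. Then, for every choice of counterexamples, **Learn-Off-Line** outputs a formula equivalent to $h_*$ in time polynomial in $n$, $m$, $\Lambda$ and $1/\gamma$.*

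**Proof:** Call the work done for one pair $(D,\theta)$ a *trial*. A trial receives at most $T$ positive counterexamples. It receives at most $T^2$ negative ones before each of them, since each negative one removes a term. It lowers the $x_i$ at most $nT$ times in all. A trial therefore takes time polynomial in $n$ and $D$, whatever answers it receives. An adequate pair occurs with $D\le2\max\{\Lambda^5,(32mn/\gamma)^4\}$. So it suffices to show that the learner halts during any adequate trial.

Suppose instead that an adequate trial finishes with $j=T$. By Lemma 8(a), every $x_i$ is positive at all times. Assign to each index $i$ a minterm below the final value of $x_i$. Some minterm $t$ is assigned to a set $I$ of at least $T/m$ indices. Then $y_k\ge t$ for all $k\in I$.

Let $i=\min I$. The vector $x_i$ is always above $t$ and takes at most $n+1$ values. Hence there are a value $x$ and a set $J\subseteq I\setminus\{i\}$ with

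$$|J|\ge\frac{T/m-1}{n+1}\ge\frac{T}{4mn}$$

such that, for each $k\in J$, we had $x_i=x$ when $y_k$ was received.

We claim that the vectors $x\wedge y_k$, for $k\in J\cup\{i\}$, are distinct. Let $k<k'$ belong to this set, so that $k'\in J$. The vector $x\wedge y_k$ is above $t$, so it is not below any member of $E$. It was therefore a term of the hypothesis to which $y_{k'}$ was a positive counterexample. Thus $x\wedge y_k\not\le y_{k'}$, which proves the claim.

All these vectors lie in $[t,x]$, and there are at least two of them. So $x\ne t$, and $x$ has a child $c\ge t$. Let $k^*=\max J$. The set $J\cup\{i\}$ has $|J|$ members smaller than $k^*$, and the map $w\mapsto c\wedge w$ is at most two-to-one on the vectors below $x$. Consequently

$$Z=\{c\wedge y_k:k<k^*\}$$

has at least $|J|/2\ge T/(8mn)$ members above $t$. By Lemma 8(b), **Certify**$(c,Z)$ returns true. But the innermost loop following the receipt of $y_{k^*-1}$ ended with $x_i=x$, which required that call to return false. This is a contradiction. ∎

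**Corollary 10** *There is a polynomial $q$ with the following property. Let $p+2\eta<1$ and $s\ge1$. In the off-line model, with probability at least $1-e^{-s}$ over the placement of the random faults, **Learn-Off-Line** identifies every monotone DNF target, against every adversary, within*

$$q\Bigl(n,\;m,\;s,\;\ell,\;\frac1{1-p-2\eta}\Bigr)$$

*steps, where $m$ is the number of minterms of the target. The algorithm is deterministic and is given only $n$.*

**Proof:** Let $P$ be the set of sound vectors and $Q$ the set of corrupt vectors, both taken after the adversary's $\ell$ changes. Then $(*)$ holds for any target. Apply Lemma 7 to each of the two sets, with $\alpha=1-p-\eta$ and $\beta=\eta$. With probability at least $1-e^{-s}$, both are balanced with $\Lambda=\sqrt{n+s+1}+4+\ell$, however the changes are made. This event does not depend on the target or on the adversary. Now apply Theorem 9. ∎

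The case $\eta=\ell=0$ contains the learnability guarantee of the main theorem of Angluin and Slonim, with polynomial dependence on $1/(1-p)$ and without the on-line assumption.

## 6. Future Directions

The term in $m^2$ in Theorem 5 arises because a counterexample must be matched, by trial, with one of about $m$ brackets. We do not know whether a polynomial time learner can achieve $\tilde O(mn/\epsilon)$ queries when $m$ is much larger than $n$ and $\epsilon$ is small.

The polynomial in Corollary 10 has high degree, and we have not tried to minimize it. Can bound (1) be attained against an off-line adversary, at least when the only faults are omissions?

Finally, Theorem 9 uses no randomness, only the even distribution of the faults on sumsets. It would be interesting to know whether even distribution on subcubes of logarithmic dimension is already enough.
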